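# The Approximation Exponent of Difference-Max Models in Piecewise Affine Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise affine regression function is commonly modeled as the difference of two maxima of affine functions. We study how many affine terms this model needs to approximate, in mean square on the unit cube, a target with $q$ pieces and values in $[0,1]$. The dimension $d$ and a sufficiently small error are fixed, and $q$ grows. When the pieces are simplices, possibly overlapping, the worst-case number of terms is $q^{\Theta(\sqrt d)}$. A constant times $q^{2\sqrt d+1}$ terms always suffice. For $d\ge784$, there are explicit continuous targets for which a constant times $q^{\sqrt d/40}$ terms explain at most a fraction $2^{3-\sqrt d/4}$ of the variance. The upper bound also holds for partitions into arbitrary convex pieces. A lower bound with exponent of order $\sqrt d/\log d$ holds even for continuous functions on triangulations, at an error level that depends only on $d$.

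## 1. Introduction

The error of a piecewise affine regression has three sources: the size of the model, the finiteness of the sample, and the solution of a nonconvex fitting problem. Cui, Pang and Sen [10] addressed the last of these for the difference-max model

$$\psi(x)=g(x)-h(x),\qquad g(x)=\max_{1\le i\le k_1}\{(a^i)^Tx+\alpha_i\},\qquad h(x)=\max_{1\le i\le k_2}\{(b^i)^Tx+\beta_i\}.\tag{1.1}$$

They gave an algorithm for computing directional stationary solutions, and found that small values of $k_1,k_2$ already improve on linear regression. The sampling error of this model and its relatives is studied in [3, 16, 20]. This paper concerns the first source. Every continuous piecewise affine function has the form (1.1), but this fact does not say whether a target with few pieces can be fitted with few terms.

Earlier work on this question concerns exact representation. A continuous function with $q$ pieces has a representation with $q^{O(d)}$ terms [15]. Tran and Wang [21] studied minimal representations in the plane. Brandenburg, Grillo and Hertrich [5] asked how much more complex $g$ and $h$ must be than the function itself. In regression only an approximation is needed. A lower bound for approximation cannot rely on matching the kinks of the target, and it must allow $g$ and $h$ to be arbitrarily large and nearly cancel.

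A related literature treats partitions made by successive hyperplane cuts. There one finds general upper bounds with exponent linear in $d$ [18], and a lower bound of order $q^{3/2}$ in three dimensions [14]. Such lower bounds do not apply to (1.1), because the cells of a maximum need not arise from successive cuts.

We make three contributions, all for fixed $d$ and under Lebesgue measure on the cube:

- (a) At any fixed accuracy, the exponent $O(d)$ can be lowered to $2\sqrt d+1$ if the pieces are disjoint convex sets or arbitrary simplices.
- (b) The order $\sqrt d$ is optimal for simplices, and smaller models can fail almost completely.
- (c) Up to a factor $\log d$, the order $\sqrt d$ is optimal even for triangulations.

The main new tool is Proposition 5.1. It shows that a difference-max model with about $M^D$ terms is no more accurate, on a target of period $1/M$, than an observer who inspects the input in $D$ adaptive rounds.

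Several ideas come from query complexity. The upper bound is a geometric version of the classical quadratic relation between certificates and decision trees [1, 6]. The target in (b) is based on the AND–OR function that makes this relation tight. The construction in (c) adapts the pointers of Göös, Pitassi and Watson [13] and the alternating recursion of Kothari [17]. Our handling of linear measurements follows the lifting technique for parity decision trees in [4, 8] and its randomized forms [7, 19].

## 2. The Targets and the Main Results

Let $\Omega=[0,1]^d$. The norm $\|\cdot\|$ is that of $L^2(\Omega)$, and $\operatorname{Var}$ refers to the uniform distribution. A *target with $q$ pieces* is a function $f:\Omega\to[0,1]$ that is affine on the interior of each of at most $q$ convex bodies whose union is $\Omega$. We consider three conditions.

**C1:** the pieces have pairwise disjoint interiors.

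**C2:** the pieces are simplices, which may overlap.

**C3:** the pieces are the simplices of a face-to-face triangulation, and $f$ is continuous.

Condition C3 implies the other two. Let $k_j(d,q,\varepsilon)$ be the least $k$ such that every target with $q$ pieces satisfying C$j$ has a model (1.1) with $k_1,k_2\le k$ and $\|f-\psi\|^2\le\varepsilon$. The *approximation exponent* is

$$\kappa_j(d)\triangleq\sup_{\varepsilon>0}\ \limsup_{q\to\infty}\ \frac{\log k_j(d,q,\varepsilon)}{\log q}.$$

**Theorem 2.1.** *Let $f$ be a target with $q$ pieces satisfying C1 or C2, and let $\varepsilon\in(0,1)$. There is a model (1.1) with $0\le\psi\le1$ and*

$$k_1,k_2\le C(d,\varepsilon)\,q^{2\sqrt d+1}$$

*that equals $f$ outside a subset of $\Omega$ of measure at most $\varepsilon$.*

**Theorem 2.2.** *Let $d\ge784$. There is $c_d>0$ with the following property. For every sufficiently large $q$, some continuous target $f$ with $q$ pieces satisfies C2, has $\operatorname{Var}f\ge2^{-1-\sqrt d/2}$, and obeys*

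$$\|f-\psi\|^2\ge\big(1-2^{3-\sqrt d/4}\big)\operatorname{Var}f$$

*for every model (1.1) with $\min(k_1,k_2)\le c_d\,q^{\sqrt d/40}$.*

**Theorem 2.3.** *Let $d\ge12$. There are $c_d,\varepsilon_d>0$ with the following property. For every sufficiently large $q$, some target $f$ with $q$ pieces satisfies C3 and obeys $\|f-\psi\|^2\ge\varepsilon_d$ for every model (1.1) with*

$$\min(k_1,k_2)\le c_d\,q^{\sqrt d/(84\log_2d)}.$$

Thus, for $d\ge784$,

$$\frac{\sqrt d}{40}\le\kappa_2(d)\le2\sqrt d+1,\qquad \frac{\sqrt d}{84\log_2d}\le\kappa_3(d)\le\kappa_1(d)\le2\sqrt d+1.$$

The numerical constants are not optimized, and the lower exponents exceed one only in high dimension. Below, $c$ and $C$ denote positive constants that do not depend on $q$ or on the scale $M$.

## 3. A Detour: Ellipsoids and Convex Functions

Both directions of the proof use ellipsoids on which a function is affine. Given convex bodies covering $\Omega$, call a point *$v$-deep* if it is the center of an ellipsoid of volume at least $v$ contained in one of the bodies.

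**Lemma 3.1.** *Let $q$ convex bodies have union $\Omega$, and let $\varepsilon\in(0,1)$. All points outside a set of measure at most $\varepsilon$ are $v$-deep, where*

*(a) $v=c(d,\varepsilon)/q$ if the bodies have disjoint interiors;*

*(b) $v=c(d,\varepsilon,a)/q^a$, for any $a>1$, if the bodies are simplices.*

*Proof.* (a) Discard the bodies of volume less than $\varepsilon/(2q)$. For any other body $P$, John's theorem [2] gives a point $z$ and a centered ellipsoid $E$ with $z+E\subseteq P\subseteq z+dE$. Put $\eta=\varepsilon/(2d)$. The set $z+(1-\eta)(P-z)$ occupies at least a fraction $1-\varepsilon/2$ of $P$. Each of its points $x$ satisfies $x+\eta E\subseteq P$, and $\operatorname{vol}(\eta E)\ge(\eta/d)^d\varepsilon/(2q)$.

(b) Let $x$ have barycentric coordinates $\lambda_0,\dots,\lambda_d$ in a simplex $P$, with $\lambda_0$ the largest. Changing each $\lambda_j$, $j\ge1$, by at most $\lambda_j/d$ keeps the point in $P$. Hence $x$ is the center of an ellipsoid in $P$ of volume at least $c\operatorname{vol}(P)\prod_{j=0}^d\lambda_j$.

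The function $\prod_j\lambda_j^{-1/a}$ has a finite mean on $P$, given by a Dirichlet integral. By Markov's inequality, the points of $P$ that are not $v$-deep lie in a set of measure at most

$$C\operatorname{vol}(P)\,(v/\operatorname{vol}P)^{1/a}\le Cv^{1/a}.$$

Now sum over the $q$ simplices. ∎

The next lemma distinguishes the cells of a convex function from a general family of convex pieces. If the function is not affine on a small set, then a single direction limits all its affine segments centered in that set.

**Lemma 3.2.** *Let $g=\max_ig_i$ with finitely many affine $g_i$. Let $K$ be a compact convex set of diameter at most $\Delta$, contained in a translate of a linear subspace $V$. If $g$ is not affine on $K$, there is a unit vector $u\in V$ such that*

$$|u^Tv|\le2\Delta\quad\text{whenever }y\in K,\ v\in V,\text{ and }g\text{ is affine on }[y-v,y+v].\tag{3.1}$$

*It can be taken parallel to the orthogonal projection onto $V$ of some $\nabla g_j-\nabla g_i$.*

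*Proof.* Let $g_i$ be active at a point $x^0\in K$, and put $G=g-g_i\ge0$. The maximum $\lambda$ of $G$ on $K$ is positive. Let it be attained at $z$, let $g_j$ be active at $z$, and let $p$ be the projection of $\nabla g_j-\nabla g_i$ onto $V$. Then

$$G(y)\ge\lambda+p^T(y-z)\qquad\text{for }y\in z+V.$$

Taking $y=x^0$ gives $\lambda\le\Delta|p|$, so $p\ne0$.

For $y,v$ as in (3.1), we have $G(y+v)+G(y-v)=2G(y)\le2\lambda$. Both terms are nonnegative, so each is at most $2\lambda$. Therefore

$$\pm p^Tv\le\lambda+p^T(z-y)\le2\Delta|p|.$$

Take $u=p/|p|$. ∎

**Lemma 3.3.** *Let $E\subset\mathbb R^d$ be a centered ellipsoid and let $V_0\supset\dots\supset V_D$ be subspaces. Suppose that, for $1\le t\le D$, the unit vector $u^t\in V_{t-1}$ is orthogonal to $V_t$ and $|(u^t)^Tv|\le a$ on $E\cap V_{t-1}$. Then $\operatorname{vol}E\le(2a)^D(\operatorname{diam}E)^{d-D}$.*

*Proof.* Extend the chain to a complete flag in which $V_{t-1}$ is followed by $V_{t-1}\cap(u^t)^\perp$. Among parallel sections of a centered ellipsoid, the central one is largest. So each step up the flag multiplies the volume of the section by at most its width in the new direction. This width is at most $2a$ in $D$ steps and at most $\operatorname{diam}E$ in the others. ∎

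The last lemma says that a concave function cannot follow rapid oscillations.

**Lemma 3.4.** *For every $\gamma>0$ there is an integer $\rho=\rho(d,\gamma)$ with the following property. If $n\le d$, the function $\varphi:\mathbb R^n\to[0,1]$ is continuous and $\mathbb Z^n$-periodic, and $\chi$ is concave on $[0,\rho]^n$, then the mean of $(\varphi-\chi)^2$ on this cube is at least $\operatorname{Var}\varphi-\gamma$.*

*Proof.* We may assume that this mean is at most one, so that the mean of $|\chi|$ is at most two. The Lipschitz constant of a concave function on a ball of radius $r/2$ is at most $C/r$ times its mean absolute value on the concentric ball of radius $r$ [11, §6.3]. Hence $\chi$ has Lipschitz constant at most $C(d,\eta)/\rho$ in the region at distance at least $\eta\rho$ from the boundary.

On each unit lattice cube in that region, $\chi$ is within $C'(d,\eta)/\rho$ of a constant. The mean square error there is thus at least $\operatorname{Var}\varphi-C'(d,\eta)/\rho$. These cubes fill at least a fraction $1-2d(\eta+1/\rho)$ of $[0,\rho]^n$. Choose $\eta$ small and then $\rho$ large. ∎

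## 4. The Ellipsoidal Refinement Algorithm

In this section we prove Theorem 2.1. For a positive definite matrix $A$, let $E(A)$ be the image of the unit ball under $A^{1/2}$.

Fix a target $f$ and $v\in(0,1]$. For each $v$-deep point $x$, choose $A_x$ such that $x+E(A_x)$ lies in a piece and has volume at least $v$. Number the distinct affine functions occurring in $f$. The *color* of $x$ is the number of the one that agrees with $f$ near $x$. Ellipsoids of points with different colors have disjoint interiors. Define

$$\Phi_x(\Sigma)\triangleq\frac{\det(\Sigma+A_x)}{\det A_x}\ge1.$$

Since the ellipsoids lie in $\Omega$, there is $\Lambda=C(d)/v\ge2$ such that $\Phi_x(\Sigma)\le\Lambda^2$ for all deep $x$ and all $0\prec\Sigma\preceq I$. Put $\delta=\Lambda^{-1/\sqrt d}$.

The algorithm cuts $\Omega$ into convex cells. Each cell $R$ carries a matrix $\Sigma\preceq I$ with

$$R-R\subseteq\delta E(\Sigma).\tag{4.1}$$

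---

**Initialization.** Cut $\Omega$ into at most $(2\sqrt d/\delta)^d$ cubes of diameter at most $\delta$, and give each the matrix $I$.

**Step 1.** If no cell contains deep points of two colors, stop. Otherwise take such a cell $R$, with matrix $\Sigma$, and a deep point $x\in R$ of smallest color.

**Step 2.** Put $\Sigma'=(\Sigma^{-1}+A_x^{-1})^{-1}$. Choose linear coordinates in which $\Sigma'=I$ and $\Sigma$ is diagonal. In these coordinates, cut $R$ by a grid of mesh $\delta/\sqrt d$, starting at a corner of its bounding box. Give each part the matrix $\Sigma'$ and return to Step 1.

---

**Proposition 4.1.** *The algorithm stops with at most $C(d)\,v^{-2\sqrt d}$ cells.*

*Proof.* Step 2 preserves (4.1), and $\Sigma'\preceq\Sigma$, $\Sigma'\preceq A_x$. In the coordinates of Step 2, write $\Sigma=\operatorname{diag}(s_j^2)$ with $s_j\ge1$. The cell lies in a box with sides $\delta s_j$. So the number of parts is at most

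$$(2\sqrt d)^d\prod_js_j=(2\sqrt d)^d\Big(\frac{\det\Sigma}{\det\Sigma'}\Big)^{1/2}=(2\sqrt d)^d\,\Phi_x(\Sigma)^{1/2}\le(2\sqrt d)^d\Lambda.$$

Let $y\in R$ be a deep point whose color differs from that of $x$. A hyperplane separates their ellipsoids. Its normal $u$, suitably oriented, satisfies

$$\sqrt{u^TA_xu}+\sqrt{u^TA_yu}\le u^T(y-x)\le\delta\sqrt{u^T\Sigma u}.$$

It follows that

$$u^T(\Sigma'+A_y)u\le u^T(A_x+A_y)u\le\delta^2\,u^T(\Sigma+A_y)u.$$

All eigenvalues of $\Sigma'+A_y$ relative to $\Sigma+A_y$ are at most one, and the smallest is at most $\delta^2$. Hence

$$\Phi_y(\Sigma')\le\delta^2\,\Phi_y(\Sigma).\tag{4.2}$$

Consider $T$ successive refinements of nested cells. In the last refined cell, choose a deep point $y$ whose color is not the smallest there. The smallest color cannot decrease on passing to a subcell, so (4.2) applies to $y$ in all $T$ refinements. This gives $1\le\delta^{2T}\Lambda^2$, that is, $T\le\sqrt d$. The number of final cells is therefore at most $C\delta^{-d}\Lambda^{\sqrt d}=C\Lambda^{2\sqrt d}$. ∎

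### 4.1. From cuts to pointwise maxima

**Lemma 4.2.** *Suppose that successive hyperplane cuts divide $\Omega$ into full-dimensional cells $R_1,\dots,R_k$, and let $f_1,\dots,f_k$ be affine. For every $\varepsilon>0$, there is a model (1.1) with $k_1=k_2=k$ that equals $f_i$ on $R_i$ for all $i$, outside a set of measure at most $\varepsilon$.*

*Proof.* The cuts form a binary tree whose internal nodes have depth less than $k$. Let the cut at node $\nu$ be the zero set of an affine function $\ell_\nu$. Set

$$h_i^\tau=\sum_{\nu\text{ above }R_i}\pm\,\tau^{\,k-\operatorname{depth}(\nu)}\,\ell_\nu,$$

with signs that make every summand nonnegative on $R_i$.

Let $x\in R_i$ lie on none of the hyperplanes, and let $j\ne i$. The leading term of $h_i^\tau(x)-h_j^\tau(x)$ is $2\tau^{k-\operatorname{depth}(\nu)}|\ell_\nu(x)|$, where $\nu$ is the node at which the two paths split. So this difference tends to infinity with $\tau$. Consequently

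$$\max_j(h_j^\tau+f_j)(x)-\max_jh_j^\tau(x)=f_i(x)$$

for all large $\tau$. By dominated convergence, the measure of the exceptional set tends to zero. ∎

*Proof of Theorem 2.1.* Apply Lemma 3.1 with $\varepsilon/2$, taking $a=1+1/(2\sqrt d)$ under C2. Proposition 4.1 gives $k\le Cq^{2\sqrt d+1}$ cells. In each of them, $f$ agrees with one affine function at all deep points. Grids can be made by successive cuts, so Lemma 4.2 gives a model $g-h$ equal to $f$ outside a set of measure at most $\varepsilon$.

Finally, put $h'=\max(h,g-1)$. The truncation of $g-h$ to $[0,1]$ is $\max(g,h')-h'$, which has at most $3k$ terms in each maximum. ∎

## 5. A Reading Game for the Lower Bounds

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $F:\mathbb T^d\to[0,1]$ be continuous. We also regard $F$ as a periodic function on $\mathbb R^d$. The coordinates are divided into *blocks*. We define a game in which an observer tries to predict $F$ by reading blocks.

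- A *state* $\sigma$ assigns values in $\mathbb T$ to the coordinates of some blocks, which are said to be read. Let $e_0(\sigma)$ be the variance of $F$ when the unread coordinates are independent and uniform.
- A *list* is a sequence, possibly empty, of distinct unread blocks. Each has one marked coordinate, its *pivot*.
- Such a block is *shielded* if the values of its nonpivot coordinates make $F$ independent of the pivot, whatever the values in the other blocks.
- A *round* reads the blocks of a list in order, drawing their values uniformly and independently. It ends after the first shielded block, or at the end of the list. The pivot of a shielded block is recorded as $0$, which does not affect $F$.

With $\sigma'$ denoting the state after the round, define

$$e_{t+1}(\sigma)\triangleq\min_{\text{lists}}\ \mathbb E\,e_t(\sigma').$$

There are finitely many lists, and each $e_t$ is a Borel function with values in $[0,1]$. The number $e_D(\emptyset)$ is the smallest expected residual variance after $D$ rounds.

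**Proposition 5.1.** *For every integer $D\ge1$ and every $\gamma>0$, there is $c>0$ such that*

$$\|F(M\,\cdot)-\psi\|^2\ge e_D(\emptyset)-\gamma$$

*for all integers $M\ge1$ and all models (1.1) with $\min(k_1,k_2)\le cM^D$.*

*Proof.* Replacing $(F,\psi)$ by $(1-F,1-\psi)$ if necessary, assume $k_1\le cM^D$. Rescale so that $x$ is uniform on $[0,M]^d$ and the error is $\mathbb E(F(x)-\psi(x))^2$.

Take $\rho=\rho(d,\gamma/4)$ from Lemma 3.4. Choose an integer $R$ so large that $\zeta\triangleq4d^{\,d+1}\rho/R$ satisfies $(D+1)\zeta\le\gamma/4$. By taking $c$ small we may assume $M\ge R$. Cut $[0,M]^d$ by the grid of mesh $R$, and let $Q$ be the closed box containing $x$. It is unique almost surely.

*Step 1: a measurement process.* We construct subspaces $\mathbb R^d=V_0\supseteq\dots\supseteq V_D$ and states $\emptyset=\sigma_0,\dots,\sigma_D$. Write $K_t=Q\cap(x+V_t)$, and let $\pi_t$ be the projection onto the unread coordinates. Two properties will be maintained.

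(i) The map $\pi_t$ is a bijection from $V_t$ onto the space of unread coordinates, and $|v|_\infty\le d^{\,d}|\pi_tv|_\infty$ for $v\in V_t$.

(ii) For $y\in x+V_t$, we have $F(y)=F(\sigma_t,\pi_ty)$.

If $g$ is affine on $K_t$, we use the empty list and change nothing. Otherwise the round is called *active*, and Lemma 3.2 gives a unit vector $u^{t+1}\in V_t$, with $\Delta=R\sqrt d$. Starting from $V=V_t$ and the linear form $\phi(v)=(u^{t+1})^Tv$, we build a list as follows.

> Express $\phi$ on $V$ in the coordinates of the unread blocks not yet listed. Take as pivot the first coordinate whose coefficient has the largest absolute value, and append its block to the list. Replace $V$ by its subspace on which $\phi$ and the nonpivot coordinates of this block vanish. If the pivot coordinate vanishes on the new $V$, end the list. Otherwise repeat, with the pivot coordinate as the new $\phi$.

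The list depends only on $V_t$, $u^{t+1}$ and the set of unread blocks. Play one round with this list, using the values of $x$ modulo one. Let $\sigma_{t+1}$ be the resulting state, and let $V_{t+1}$ be the subspace obtained at the last block read.

On each new subspace, the pivot is a linear combination of the remaining unread coordinates with coefficients in $[-1,1]$. Each block read thus multiplies the norm bound by at most $d$. At most $d$ blocks are ever read, which proves (i).

Every coordinate read in the round is constant on $x+V_{t+1}$, except possibly the pivot of a final shielded block. This proves (ii).

We always take the first vector $u^{t+1}$ satisfying (3.1) among the finitely many candidates in Lemma 3.2. The condition is semialgebraic, so the process is measurable, and each $V_t$ takes finitely many values. Apart from the null set of grid boundaries, all points of $K_t$ produce the same history up to time $t$. By Fubini's theorem, given this history, $x$ is uniform on $K_t$.

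*Step 2: $g$ is usually affine on $K_D$.* Apply Lemma 3.1(a), rescaled, to the cells of linearity of $g$ in $[0,M]^d$. With probability at least $1-\gamma/4$, the function $g$ is affine on an ellipsoid $x+E\subseteq[0,M]^d$ centered at $x$, with

$$\operatorname{vol}E\ge c'M^d/k_1\ge(c'/c)\,M^{d-D},\qquad c'=c'(d,\gamma).$$

If $g$ is not affine on $K_D$, then all $D$ rounds were active. Now (3.1) with $y=x$, together with Lemma 3.3, gives

$$\operatorname{vol}E\le(4R\sqrt d)^D(M\sqrt d)^{d-D}.$$

The two bounds are incompatible when $c$ is small. So $g$ is affine on $K_D$ with probability at least $1-\gamma/4$.

*Step 3: the unread coordinates are nearly uniform.* Tile the space of unread coordinates by lattice cubes of side $\rho$. Let $\zeta_t$ be the conditional probability, given the history up to time $t$, that the tile containing $\pi_tx$ is not contained in $\pi_tK_t$.

By (i), this event forces $x$ to be within $d^{\,d}\rho$ of the boundary of $Q$. Hence $\mathbb E\zeta_t\le\zeta$. Conditional on the history and on the complementary event, $\pi_tx$ is uniform on a union of tiles, and so it is exactly uniform modulo one. The definition of $e_{D-t}$ gives

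$$\mathbb E\big[e_{D-t-1}(\sigma_{t+1})\mid\text{history up to }t\big]\ge e_{D-t}(\sigma_t)-\zeta_t.$$

Therefore $\mathbb E\,e_0(\sigma_D)\ge e_D(\emptyset)-D\zeta$.

*Step 4: the error.* When $g$ is affine on $K_D$, the model $\psi$ is concave there. By (ii), $F$ is a periodic function of the unread coordinates with variance $e_0(\sigma_D)$. Apply Lemma 3.4 on each tile contained in $\pi_DK_D$. The conditional mean square error is then at least $e_0(\sigma_D)-\gamma/4-\zeta_D$. This bound is trivial if no unread coordinate remains.

Combining it with Steps 2 and 3 yields

$$\mathbb E(F-\psi)^2\ge e_D(\emptyset)-(D+1)\zeta-\gamma/2\ge e_D(\emptyset)-\gamma.\qquad∎$$

The proposition remains valid if we append coordinates on which $F$ does not depend. Indeed, we may apply it for each fixed value of those coordinates and integrate.

### 5.1. A min-max target

*Proof of Theorem 2.2.* Let $m=2\lfloor\sqrt d/4\rfloor\ge14$. We use $4m^2\le d$ coordinates, arranged in blocks $(x_{ij},x'_{ij})$ with $m$ rows and $2m$ blocks per row.

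Define $p>0$ by $(1-p^2)^{2m}=1/2$. Then $p^2\le(\ln2)/(2m)$ and $p\le1/6$. Let $s:\mathbb T\to[0,1]$ be a trapezoid that is positive exactly on $(0,p)$ and equals one on a subinterval. Put

$$F(x)\triangleq\min_{1\le i\le m}\ \max_{1\le j\le2m}\ \min\{s(x_{ij}),s(x'_{ij})\},\qquad f(x)\triangleq F(Mx).$$

Call a block a *hit* if $s$ is positive at both of its coordinates. A row contains a hit with probability $1/2$, so $\Pr(F>0)=2^{-m}$. Choose the plateau of $s$ so wide that $\Pr(F=1)\ge\frac34\,2^{-m}$. Then

$$\operatorname{Var}f=\operatorname{Var}F\ge\Pr(F=1)\Pr(F=0)\ge2^{-m-1}.\tag{5.1}$$

*The number of pieces.* Fix $x\in[0,M]^d$. In each row take a maximizing block, and let $I$ consist of the $2m$ coordinates of these blocks. In a minimizing row take a minimizing coordinate of each block, and let $J$ consist of these $2m$ coordinates. Some $l\in J$ satisfies $F(x)=s(x_l)$.

Consider the points $y\in[0,M]^d$ for which

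- each $y_t$, $t\in I\cup J$, lies in the same closed interval of linearity of $s$ as $x_t$;
- $s(y_t)\ge s(y_l)$ for $t\in I$, and $s(y_t)\le s(y_l)$ for $t\in J$.

They form a polytope containing $x$, on which $F(y)=s(y_l)$ is affine. There are at most $C(4M)^{4m}$ such polytopes, and the full-dimensional ones cover the cube. Each has at most $2d+4m$ facets, so it is a union of at most $C$ simplices. Hence $f$ satisfies C2 with at most $C_0M^{4m}$ pieces.

*The value of the game.* A block is shielded if $s$ vanishes at its nonpivot coordinate. Compare a round with an infinite list that is read until this first happens. For every list, the number $H$ of hits recorded in the round then satisfies

$$\mathbb E\,4^H\le(1-p)\sum_{j\ge0}\big(p(1-p)+4p^2\big)^j=\frac{1-p}{1-p-3p^2}\le1+4p^2\le2^{2/m}.$$

Take $D=m^2/4$, play $D$ rounds optimally, and let $S$ be the total number of recorded hits. Conditioning round by round gives $\mathbb E\,4^S\le2^{m/2}$.

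For $F$ to be positive, every row without a recorded hit must contain a hit among its unread blocks. These events are conditionally independent, and each has probability at most $1/2$. Thus the conditional mean of $F$ is at most $2^{S-m}$, and

$$e_D(\emptyset)\ge\mathbb EF^2-4^{-m}\,\mathbb E\,4^S\ge\operatorname{Var}F-2^{-3m/2}.$$

Apply Proposition 5.1 with $\gamma=2^{-3m/2}$. By (5.1),

$$\|f-\psi\|^2\ge(1-2^{2-m/2})\operatorname{Var}f\qquad\text{whenever }\min(k_1,k_2)\le cM^{m^2/4}.$$

Choose $M=\lfloor(q/C_0)^{1/(4m)}\rfloor$, so that $M^{m^2/4}\ge cq^{m/16}$ for large $q$. Since $m\ge\sqrt d/2-2$, we have $m/16\ge\sqrt d/40$ and $2-m/2\le3-\sqrt d/4$. The variance bound follows from (5.1) and $m\le\sqrt d/2$. ∎

### 5.2. A special case where the pieces form a triangulation

For C3 we need a tiling in which all tiles meeting at a point *jointly* involve few coordinates. Blocks now have three coordinates.

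Let $\mathcal A$ be a finite nonempty set of labels, and let $\bot$ be an additional symbol. Choose distinct numbers $\theta(a,j)\in(0,1)$ for $a\in\mathcal A\cup\{\bot\}$ and $j\in\{1,2,3\}$. The *bar* $(a,j)$ assigns the value $\theta(a,j)$ to the two coordinates of a block other than the $j$th.

A *pattern* is a union of bars on distinct blocks. Its *support* is the set of coordinates it assigns. Two patterns *conflict* if they assign different values to some coordinate. Any two different bars on the same block conflict.

A *box* in a torus is a product of closed proper arcs and whole circles. Its support is the set of coordinates in which it is an arc. For a pattern $Y$, let $B(Y,r)$ be the box of points within distance $r$ of $Y$ in every assigned coordinate. A finite tiling by boxes has *order at most $K$* if, at every point, the supports of the tiles containing that point have a union of size at most $K$. The closure of the difference of two boxes can be tiled by boxes whose supports lie in the union of their two supports.

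A *system of type $(n,w_0,w_1,K)$* consists of two nonempty families $\mathcal Y,\mathcal Z$ of patterns on $n$ blocks, and a label in $\mathcal A$ for each $Y\in\mathcal Y$, subject to three requirements.

**(S1)** Patterns in $\mathcal Y$ have support of size at most $w_1$. Patterns in $\mathcal Z$ have support of size at most $w_0$ and use only the symbol $\bot$. Each $Y\in\mathcal Y$ conflicts with every other pattern in $\mathcal Y$ and with every pattern in $\mathcal Z$.

**(S2)** For all small $r>0$, some tiling of $\mathbb T^{3n}$ of order at most $K$ has every $B(Y,r)$, $Y\in\mathcal Y$, as a tile.

**(S3)** Suppose that an opponent names the blocks one at a time, each with a pivot $j$, and we answer each with a bar of the form $(\cdot,j)$. We have a strategy for the first $n-1$ answers such that the last answer can make our bars contain, as we wish, either a pattern in $\mathcal Z$ or a pattern in $\mathcal Y$ with any prescribed label.

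The bars of a system may use a larger set of symbols than its labels. Call a type *attainable* if it has a system for every $\mathcal A$.

**Lemma 5.2.** *(a) The type $(1,2,2,3)$ is attainable.*

*(b) If $(n,w_0,w_1,K)$ and $(n',w_0,w_1',K')$ are attainable, so is*

$$\big(n+n',\ w_0,\ w_1+w_1',\ \max(K,\,w_1+K')\big).$$

*(c) If $(n,w_0,w_1,K)$ is attainable, so is $(2n,\ 2w_0,\ w_1+w_0,\ 2K+2w_0)$.*

*Proof.* (a) Let $\mathcal Y$ consist of the bars $(a,j)$, $a\in\mathcal A$, with label $a$. Let $\mathcal Z$ consist of the bars $(\bot,j)$. Their boxes are disjoint for small $r$, and every tiling of $\mathbb T^3$ has order at most three.

(b) Place the two systems on disjoint sets of blocks, and identify $\mathcal A$ with a cyclic group. The new first family consists of all $Y\cup Y'$, labeled by the sum of the labels. The new second family is $\mathcal Z\cup\mathcal Z'$. Then (S1) holds.

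For (S3), run both strategies. Complete the system that finishes first to a pattern of its first family. The other system can then produce any desired outcome.

For (S2), take a tiling of the first torus for radius $2r$ and a tiling of the second for radius $r$. Subdivide each $B(Y,2r)$ into $B(Y,r)$ and further boxes with supports in that of $Y$. Multiply each $B(Y,r)$ by every tile of the second tiling. Multiply all other tiles by the whole second torus. Over $B(Y,r)$, which is interior to $B(Y,2r)$, the order is at most $w_1+K'$. Elsewhere it is at most $K$.

(c) A system has at most $4^n$ patterns in $\mathcal Z$. Take two copies of a system with label set $\mathcal A\times\{1,\dots,4^n\}$. Fix a map from $\{1,\dots,4^n\}$ onto $\mathcal Z$. The second component of a label then points to a pattern of the second family in the *other* copy. Write $Z'(Y)$ and $Z(Y')$ for these patterns.

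The new first family consists of all $Y\cup Z'(Y)$ and all $Z(Y')\cup Y'$, labeled by the first component of the old label. The new second family consists of all $Z\cup Z'$. The conflicts within each copy give (S1).

For (S3), complete the copy that finishes first to a pattern of its second family. The other copy can then do the same, or produce a pattern that has any desired label and points to this one.

For (S2), begin with the product of the two tilings for radius $r$. For each $Y$, insert the tile $B(Y,r)\times B(Z'(Y),r)$. Replace each $B(Y,r)\times B'$ by boxes tiling $B(Y,r)\times\big(B'\setminus B(Z'(Y),r)\big)$. Do the same with the copies interchanged. These changes do not interfere, since by (S1) neither affects a tile $B(Y,r)\times B(Y',r)$. A point lies over at most one $B(Y,r)$ and at most one $B(Y',r)$. So the order is at most $2K+2w_0$. ∎

Fix a system. Choose $r$ for which (S2) holds and $3r$ is less than all distances in $\mathbb T$ between distinct bar values, and between bar values and $0$. Define

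$$F(x)\triangleq\sum_{Y\in\mathcal Y}\max\Big\{0,\ 1-\frac1r\max_{t\in\operatorname{supp}Y}\operatorname{dist}_{\mathbb T}(x_t,Y_t)\Big\}.\tag{5.2}$$

The summands are supported on the disjoint boxes $B(Y,r)$, so $0\le F\le1$.

**Lemma 5.3.** *The function (5.2) satisfies $e_{n-1}(\emptyset)>0$.*

*Proof.* Suppose that a block with pivot $j$ has both nonpivot coordinates within $r/2$ of a bar $(a,j)$. Every summand in (5.2) that uses a different bar on this block vanishes, whatever the pivot. The other summands do not involve the pivot. So the block is shielded.

Call a state *compliant* if its read blocks lie, in this sense, within $r/2$ of the answers in a partial play of the strategy in (S3). A compliant state with at most $n-1$ read blocks has a completion with $F\ge1/2$ and a completion with $F=0$. Since $F$ is continuous, $e_0$ is positive at that state.

We show by induction on $t$ that $e_t(\sigma)>0$ for every compliant $\sigma$ with at most $n-1-t$ read blocks. The empty list gives the positive value $e_{t-1}(\sigma)$. With any other list, the first block falls within $r/2$ of the strategy's answer with probability $r^2$. The round then ends in a compliant state with one more read block. Each of the finitely many lists thus gives a positive expectation. ∎

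**Lemma 5.4.** *Let $d\ge3n$, and regard (5.2) as a function on $\mathbb R^d$. For every integer $M\ge1$, the cube $[0,M]^d$ has a triangulation with at most $CM^K$ simplices, on each of which $F$ is affine.*

*Proof.* Extend the tiling in (S2) by whole circles in the additional coordinates. Lift it to $\mathbb R^d$, intersect it with the cube, and keep the full-dimensional boxes.

For a point $x$, let $G(x)$ be the intersection, over all boxes containing $x$, of their smallest faces containing $x$. This is a box, possibly of lower dimension, with $x$ in its relative interior. We call it a *stratum*.

If $y\in G(x)$, then $G(y)\subseteq G(x)$. If $y$ is in the relative interior of $G(x)$, then the cube and the boxes through $x$ have the same tangent cones at $y$ as at $x$. These boxes therefore cover a neighborhood of $y$ in the cube, no other box contains $y$, and $G(y)=G(x)$.

So the relative interiors of the strata partition the cube, and the relative boundary of each stratum is a union of strata of lower dimension. Cone the boundary of each stratum from its center, in order of increasing dimension. This gives a triangulation whose $d$-simplices are spanned by the centers of chains of strata $G_0\subset\dots\subset G_d$ with $\dim G_i=i$.

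If $\{x\}$ is a stratum, every coordinate of $x$ is an endpoint of a side of some box containing $x$. By (S2), all but at most $K$ coordinates equal $0$ or $M$. Each remaining coordinate has at most $CM$ possible values. So there are at most $CM^K$ choices of $G_0$.

For $y$ near a given point $x$, the stratum $G(y)$ depends only on the signs of the coordinates of $y-x$. Hence at most $3^d$ strata contain $x$, and at most $C$ chains start at each $G_0$. This proves the bound on the number of simplices.

If $G_d$ is not a lift of some $B(Y,r)$, then $F=0$ on it. Otherwise each $G_i$ is of one of two kinds:

- a face of $G_d$ obtained by fixing only coordinates outside $\operatorname{supp}Y$, whose center agrees with $Y$ on $\operatorname{supp}Y$ modulo one;
- a subset of a facet of $G_d$ on which a coordinate in $\operatorname{supp}Y$ is at distance $r$ from its assigned value.

The strata of the second kind are nested, so they all lie in one such facet. On the simplex, $F$ therefore equals the total barycentric weight of the vertices of the first kind. This is an affine function. ∎

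*Proof of Theorem 2.3.* Let $\ell\ge1$ be the largest integer with $3\ell^24^\ell\le d$. Combining $\ell$ copies of the basic type by Lemma 5.2(b) gives the type $(\ell,2,2\ell,2\ell+1)$.

Applying (c), and then (b) to two copies of the result, performs the transformation

$$(n,w_0,w_1,K)\mapsto(4n,\ 2w_0,\ 2w_1+2w_0,\ 2K+w_1+3w_0).$$

After $j$ such transformations, $w_0=2^{j+1}$, $w_1=2^{j+1}(\ell+j)$, and

$$2^{-j}K=2\ell+1+\sum_{i=0}^{j-1}(\ell+i+3).$$

At $j=\ell$ this gives $n=\ell4^\ell$, $w_1=4\ell2^\ell$ and $K\le7\ell^22^\ell$. Combining $\ell$ copies by (b) once more yields a system with

$$n=\ell^24^\ell,\qquad K\le12\ell^22^\ell.$$

By the choice of $\ell$, we have $d<48\ell^24^\ell$ and $\ell\le\frac12\log_2d$. Therefore

$$\frac{n-1}{K}\ge\frac{2^\ell}{24}\ge\frac{\sqrt d}{84\log_2d}.$$

By Lemma 5.4, the target $f=F(M\,\cdot)$ satisfies C3 with at most $C_0M^K$ pieces. Put $\varepsilon_d=e_{n-1}(\emptyset)/2$, which is positive by Lemma 5.3. Proposition 5.1 gives $\|f-\psi\|^2\ge\varepsilon_d$ whenever $\min(k_1,k_2)\le cM^{n-1}$. Take $M=\lfloor(q/C_0)^{1/K}\rfloor$. ∎

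## 6. Consequences for Regression

Suppose that the input is uniform on $\Omega$ and that the response has finite variance and conditional mean $f$. The excess least-squares risk of a model is then $\|f-\psi\|^2$. The lower bounds hold for all parameter values. They apply equally to global minimizers and to the directional stationary solutions studied in [9, 10].

Choosing $k_1,k_2$ from the data does not remove the obstruction when each term must be supported by an observation. Call a fitted model *irredundant* if each affine term is the unique maximizer in its maximum at some sample point. Every model can be pruned to an irredundant one without changing its fitted values.

**Corollary 6.1.** *Let $d\ge784$, and let $f$ be the target of Theorem 2.2. If the sample size satisfies $N\le c_d\,q^{\sqrt d/40}$, then every irredundant fitted model has excess risk at least $(1-2^{3-\sqrt d/4})\operatorname{Var}f$. This holds for every sample, even without noise.*

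*Proof.* An irredundant model has $k_1,k_2\le N$. ∎

By contrast, the target itself is specified by $O(d^2q)$ real numbers. Theorem 2.3 also covers exact representations, so on the question raised in [5] it rules out any bound polynomial in $q$ and $d$ for functions on a triangulated cube.

Two questions remain open. We have not removed the factor $\log d$ under C1 and C3. We also do not know whether Theorem 2.1 extends to overlapping convex pieces of arbitrary shape, which Lemma 3.1 does not cover.
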